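\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\alg}{\texttt{ALG}}
\newcommand{\probe}{\texttt{PROBE}}
\newcommand{\switcher}{\texttt{Expert-ALG}}
\newcommand{\reg}{\textsc{Reg}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\lmax}{\ell_{\max}}

\title{Truth and Regret by Linear Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of scheduling selfish jobs online so as to compete with the best of $n$ given mechanisms. Chawla, Devanur, Kulkarni and Niazadeh (2017) showed that prompt truthful mechanisms can be combined into one truthful mechanism with regret $O(m\vmax\sqrt{T\dmax\log n})$. We give a simpler proof, with the same bound and the same loss per switch. The slots chosen by the mechanism we are following are inserted into the real schedule by linear probing. One short lemma about probing then gives both truthfulness and the welfare guarantee.

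Like the original argument, ours lets a job hold two machines in the same time unit. In an appendix we show that the original mechanism fails if this is forbidden, and we give a truthful mechanism for that case whose regret bound is larger by a factor of $\sqrt{\lmax}$.
\end{abstract}

\section{Introduction}

We study a provider who rents out $m$ machines over $T$ time units. Jobs arrive online, and the owner of a job may misstate its arrival, deadline, length or value. The provider wants honesty to be a dominant strategy and wants the completed jobs to have large total value.

The offline optimum is out of reach here. No online algorithm is constant competitive even if the jobs are honest \citep{CI98}, and deterministic truthful mechanisms do much worse \citep{LN15}. For stochastic arrivals, however, suitable posted prices are nearly optimal when supply is large \citep{CDH17}.

\paragraph{Competing with a family of mechanisms.}
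In the spirit of \citet{HR08}, \citet{CDKN17} took as their benchmark the best of $n$ given truthful mechanisms on a worst-case input. Their main theorem provides a truthful mechanism with regret $O(m\vmax\sqrt{T\dmax\log n})$, where $\vmax$ bounds the value per unit of length and $\dmax$ bounds the time from arrival to deadline. They also give lower bounds and treat jobs of unknown length; we do not revisit those separate results.

{\em In this paper we reprove their main theorem from one elementary property of linear probing. The mechanism is prompt and efficient, uses the given mechanisms as black boxes, and is truthful in all four parameters for every outcome of its coins.}

The use of expert advice to combine online algorithms goes back to \citet{BB00}. The closest later work we know is that of \citet{ELNS20}, who learn stateful pricing policies in a more general allocation model. Their buyers are myopic and their regret for scheduling grows faster than $\sqrt T$. We are not aware of another proof of the theorem above.

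\paragraph{Challenges.}
A learning algorithm that rarely changes its mind can tell us which mechanism to follow. The difficulty lies in carrying out a change. The new mechanism may hand out slots that are already promised, and we cannot just turn jobs away for a while, since they would postpone their arrival. So jobs have to be moved, and each moved job may displace another.

\citet{CDKN17} close the $\dmax$ time units after a switch and replace each unavailable slot by the earliest available one. They prove that replacements never move earlier (their Lemma~3.3), and deduce truthfulness in three cases (Lemma~3.4). For welfare they track the slots that the new mechanism fills and theirs leaves empty. They show that these come after all replacements (Lemma~3.5) and that the two schedules merge soon after the first one (Lemma~3.6). Finally they compose single switches by induction.

\paragraph{Our techniques.}
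We keep their closed interval and their reduction to experts, and our schedule is essentially their best-effort schedule. What changes is how the schedule is defined and analyzed. We treat each slot chosen by the simulated mechanism as a hash address and take the first open slot at or after it. Then nothing moves earlier, by definition, and only one structural fact needs proof: \emph{a job is dropped only if too few slots are open by its deadline}. It holds because no probe passes an empty cell, a standard observation about linear probing and parking functions \citep{KW66,Knuth98}.

We use this fact twice. A dropped job cannot help itself by lying, as there is no room for it. And our schedule is nearly full up to the last dropped job, so a count of the usual busy-period kind bounds the loss. We never need to know whether the two schedules merge. All switches are treated at once, including those that a job could influence by its report.

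\paragraph{Slots and time units.}
The switching argument of \citet{CDKN17} works with \emph{slots}, $m$ to a time unit, and lets a job take any available slot. We prove the theorem in that model. Their Section~2, however, describes an allocation as a set of time units, which read strictly forbids a job two slots in one time unit. The readings agree if $m=1$ or if jobs have unit length. In general, under the strict reading their mechanism is not truthful and violates its welfare bound (Appendix~\ref{app:examples}), so the slot model is the one in which their theorem holds. For the strict reading we obtain the regret bound only up to a factor of $\sqrt{\lmax}$, where $\lmax$ is the largest length.

\paragraph{Outline.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} contains the whole proof. Appendix~\ref{app:strict}, on which nothing else depends, treats the strict reading.

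\section{Model and definitions}
\label{sec:model}

\subsection{The online job scheduling problem}

A \emph{slot} is a pair consisting of a time unit and one of the $m$ machines. Slots are ordered by time, and then by machine. The \emph{type} of job $j$ is $(a_j,d_j,l_j,v_j)$. Its arrival $a_j$ and deadline $d_j$ lie in $[T]$ and satisfy $a_j\le d_j\le a_j+\dmax$, where $\dmax\ge1$. Its length $l_j\le\lmax$ is a positive integer that fits in its window, that is, $l_j\le d_j-a_j+1$. Its value per unit of length is $v_j\in[0,\vmax]$.

\paragraph{Online scheduling mechanisms.}
Jobs take turns reporting their types, in a total order consistent with the reported arrival times. A mechanism either rejects $j$, or gives it the reported number of slots inside the reported window, at a unit price $p_j\ge0$. No slot is given to two jobs. The job is \emph{served} if it gets at least $l_j$ slots in its true window $[a_j,d_j]$, and its utility is then $(v_j-p_j)l_j$. A rejected job has utility $0$, and any other unserved job has utility at most $0$.

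\begin{itemize}[leftmargin=0pc,itemsep=4pt]
\item[] {\bf Truthfulness:} A job may report any type, except that it cannot move its arrival or its turn earlier. A mechanism is \emph{truthful} if, whatever the other jobs report, the honest report gives a job nonnegative utility and no report gives it more.\footnote{Nonnegativity is implicit in \citet{CDKN17}. Case~1 of their Lemma~3.4 uses that a job does not prefer to be rejected.}
\item[] {\bf Promptness:} A mechanism is \emph{order respecting} if the outcome of each job depends only on its own report and earlier ones. The outcome can then be computed at the job's turn, so we simply call such a mechanism \emph{prompt}.
\end{itemize}

\paragraph{Regret.}
For a mechanism $B$, let $W_t(B)\in[0,m\vmax]$ be the sum, over the slots at time $t$ that $B$ allocates, of the value $v_j$ of the holder. The \emph{welfare} $W(B)=\sum_t W_t(B)$ is the sum of $v_jl_j$ over the accepted jobs. We are given prompt truthful mechanisms $\alg_1,\dots,\alg_n$. The regret $\reg(B)$ is the supremum over instances of $\max_i W(\alg_i)-\E[W(B)]$.

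\subsection{Learning from expert advice}

At each time $t\in[T]$ a learner picks an index $i_t\in[n]$, using its coins and the earlier rewards. It then sees the rewards $r^{(1)}_t,\dots,r^{(n)}_t\in[0,R]$, which are fixed in advance. A \emph{switch} is a time $t>1$ with $i_t\ne i_{t-1}$, and $L$ denotes the number of switches. The following standard result, also used by \citet{CDKN17}, is the only one we quote.

\begin{theorem}[\citealp{KV05}]
\label{thm:kv}
For every switching cost $C\ge0$ there is a learner $\switcher(C)$ such that, for all rewards,
\[
\max_i\sum_t r^{(i)}_t-\E\Big[\sum_t r^{(i_t)}_t-CL\Big]\le O\Big(\sqrt{R(R+C)T\log n}\Big).
\]
\end{theorem}

We write $\reg(\switcher(C))$ for the worst case of the left-hand side.

\section{The clairvoyant setting}
\label{sec:main}

In Section~\ref{sec:switch} we show how to follow any learner truthfully, at a fixed cost per switch. In Section~\ref{sec:reduction} we plug in the learner of Theorem~\ref{thm:kv}.

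\subsection{Truthful switching}
\label{sec:switch}

\begin{theorem}
\label{thm:switch}
Let $i_1,\dots,i_T\in[n]$ be chosen by any rule in which $i_t$ depends only on the reports with arrival time before $t$. Then the mechanism \probe{} defined below is prompt and truthful, and
\[
W(\probe)\ \ge\ \sum_{t=1}^T W_t(\alg_{i_t})-2m\dmax\vmax L .
\]
\end{theorem}

\subsubsection{The switching algorithm}

An \emph{epoch} is a maximal time interval on which $i_t$ is constant. We imagine that slots continue past time $T$, so that the searches below always end.

\begin{definition}
\label{def:probe}
\probe{} simulates every $\alg_i$ on all reports, from time $1$ onwards. Consider an epoch that starts at time $s$, and let $B=\alg_{i_s}$.
\medskip\hrule
\begin{enumerate}[itemsep=3pt,leftmargin=25pt]
\item At the start of the epoch, the \emph{open} slots are those at times $s+\dmax$ and later. (If $s=1$, all slots are open.)
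\item When a job $j$ arrives, reject it if $B$ does. Otherwise, for each slot $x$ that $B$ gives to $j$, in turn, make a \emph{probe} starting at $x$: take the first open slot at or after $x$. That slot is then no longer open.
\item If all these probes stop by time $d_j$, give $j$ the slots they took, at $B$'s price. If not, reopen those slots and reject $j$; we say that $j$ is \emph{dropped}.
\end{enumerate}
\hrule
\end{definition}

Jobs of earlier epochs have deadlines before $s+\dmax$, so no slot is given out twice. Probes only move forward, so an accepted job's slots lie in its reported window. The mechanism is clearly prompt. Both of its remaining properties come from the next lemma.

\begin{lemma}
\label{lem:room}
If at $j$'s turn at least $l_j$ open slots have time at most $d_j$, then $j$ is not dropped.
\end{lemma}

\begin{proof}
Jobs dropped earlier left no trace, so consider only the probes of $j$ and of the jobs already accepted in this epoch. These start at distinct slots, because $B$ gives out no slot twice.

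When any one probe of $j$ begins, some slot $z$ with time at most $d_j$ is still open. If the probe starts at or before $z$, it stops by $z$. Suppose it starts after $z$. Since $z$ has been open all along, the slots after $z$ were all open initially, and only probes starting after $z$ have reached them. These probes start at distinct slots, so by induction each stops where it starts. In particular ours stops at a slot that $B$ gave to $j$. In both cases it stops by time $d_j$.
\end{proof}

\subsubsection{Truthfulness}

An honest job is either rejected or served at $B$'s price, so its utility is nonnegative. It is therefore enough to consider a lie that gets job $j$ served.

The honest run and the lying run agree up to $j$'s true turn. In particular, in both runs the epoch containing $a_j$ has the same start and the same mechanism $B$. The lie must be reported within this epoch, since an epoch starting at $s>a_j$ opens no slot before time $s+\dmax>d_j$. We make two observations.
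\begin{itemize}[itemsep=3pt]
\item The lie obtains $l_j$ slots by time $d_j$. Within an epoch the set of open slots only shrinks from turn to turn, so these slots were open at $j$'s true turn. By Lemma~\ref{lem:room} the honest report is not dropped. Hence it has the same utility in \probe{} as in $B$.
\item The probes that took these $l_j$ slots started no later than they stopped, and no earlier than time $a_j$. So $B$ also serves $j$ under the lie, at the same price. Hence the lie, too, has the same utility in \probe{} as in $B$.
\end{itemize}
Since $B$ is truthful, the lie gains nothing. \qed

\subsubsection{Welfare}

In the first epoch every probe stops where it starts, and \probe{} accepts every job that $\alg_{i_1}$ accepts. Fix a later epoch, with start $s$ and mechanism $B$. Call a slot at time $s$ or later \emph{lost} if $B$ gives it to a job that arrived before the epoch or was dropped during it. Let $\Lambda$ be the number of lost slots. Any other slot that $B$ uses during the epoch belongs to a job that \probe{} accepts during the epoch. These jobs therefore have total value at least $\sum_t W_t(B)-\Lambda\vmax$, where $t$ ranges over the epoch. It remains to show that $\Lambda\le2m\dmax$.

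If no job is dropped, all lost slots come before time $s+\dmax$, so $\Lambda\le m\dmax$. Otherwise let $j$ be the last job dropped in the epoch, and let $V$ be the total length of the jobs accepted in the epoch before $j$. In $B$'s schedule, the slots of these jobs and the lost slots are distinct, and all belong to jobs that arrived by time $a_j$. They thus lie at times in $[s,a_j+\dmax]$, and
\begin{equation}
\label{eq:one}
\Lambda+V\ \le\ m(a_j+\dmax-s+1).
\end{equation}
Now count the slots at times in $[s,d_j]$ in our own schedule, at $j$'s turn. At most $m\dmax$ were not opened in step~1, at most $V$ have been taken, and by Lemma~\ref{lem:room} at most $l_j-1$ are open. So
\begin{equation}
\label{eq:two}
m(d_j-s+1)\ \le\ m\dmax+V+l_j-1 .
\end{equation}
Adding \eqref{eq:one} and \eqref{eq:two} gives\footnote{This is the only use of $l_j\le d_j-a_j+1$ in this section. Allowing all lengths up to $m(d_j-a_j+1)$ adds $m-1$ to the bound on $\Lambda$, and leaves the order of the regret unchanged.}
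\[
\Lambda\ \le\ 2m\dmax+(l_j-1)-m(d_j-a_j)\ \le\ 2m\dmax .
\]
Summing over the epochs completes the proof of Theorem~\ref{thm:switch}. \qed

\subsection{Reduction to experts with switching costs}
\label{sec:reduction}

As in \citet{CDKN17}, let $\switcher(C)$ choose the indices $i_t$, with $C=2m\dmax\vmax$ and rewards $r^{(i)}_t=W_t(\alg_i)$. We recover their Theorem~3.7 together with its incentive guarantee.

\begin{theorem}
\label{thm:main}
With this choice \probe{} is prompt, is truthful for every outcome of the learner's coins, and satisfies
\[
\reg(\probe)\ \le\ \reg(\switcher(C))\ \le\ O\Big(m\vmax\sqrt{T\dmax\log n}\Big).
\]
\end{theorem}

\begin{proof}
The rewards at time $t$ are determined by the reports that arrive by time $t$. So for fixed coins, $i_t$ depends only on the reports that arrive before $t$, and Theorem~\ref{thm:switch} applies. The simulations do not depend on the coins, so for a fixed instance the rewards are fixed in advance. Take expectations in the welfare bound and apply Theorem~\ref{thm:kv} with $R=m\vmax$.
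\end{proof}

\begin{thebibliography}{99}

\bibitem[Blum and Burch(2000)]{BB00}
A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39, 2000.

\bibitem[Canetti and Irani(1998)]{CI98}
R.~Canetti and S.~Irani. Bounding the power of preemption in randomized scheduling. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem[Chawla et~al.(2017a)]{CDH17}
S.~Chawla, N.~Devanur, A.~Holroyd, A.~Karlin, J.~Martin, and B.~Sivan. Stability of service under time-of-use pricing. In \emph{STOC}, 2017.

\bibitem[Chawla et~al.(2017b)]{CDKN17}
S.~Chawla, N.~Devanur, J.~Kulkarni, and R.~Niazadeh. Truth and regret in online scheduling. In \emph{EC}, 2017. Numbering follows arXiv:1703.00484.

\bibitem[Emek et~al.(2020)]{ELNS20}
Y.~Emek, R.~Lavi, R.~Niazadeh, and Y.~Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. arXiv:2005.01869, 2020.

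\bibitem[Hartline and Roughgarden(2008)]{HR08}
J.~Hartline and T.~Roughgarden. Optimal mechanism design and money burning. In \emph{STOC}, 2008.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Knuth(1998)]{Knuth98}
D.~Knuth. \emph{The Art of Computer Programming}, volume~3, Section~6.4. Addison-Wesley, second edition, 1998.

\bibitem[Konheim and Weiss(1966)]{KW66}
A.~Konheim and B.~Weiss. An occupancy discipline and applications. \emph{SIAM Journal on Applied Mathematics}, 14, 1966.

\bibitem[Lavi and Nisan(2015)]{LN15}
R.~Lavi and N.~Nisan. Online ascending auctions for gradually expiring items. \emph{Journal of Economic Theory}, 156, 2015.

\end{thebibliography}

\appendix
\section{Jobs that use one machine at a time}
\label{app:strict}

In this appendix an allocation is a set of distinct time units, and a time unit is \emph{full} once it has been given to $m$ jobs.

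\subsection{The original mechanism needs the slot model}
\label{app:examples}

Consider the mechanism of \citet[Definition~3.1]{CDKN17}, switching to $B$ at time $0$. It closes $[1,\dmax]$ and admits a job accepted by $B$ if there is room in its window. The job pays $B$'s price and keeps its available slots, and the others are replaced by the earliest available ones. Under the strict reading, a replacement has to skip the time units that the job already holds. In both examples $m=2$, all values equal $\vmax=2$, and jobs are written as $(a_j,d_j,l_j)$.

\begin{example}[Truthfulness fails]
Let $\dmax=2$. Mechanism $B$ offers every set of non-full time units. The price is $1$ if the set contains time $3$ and some job already holds that time, and $0$ otherwise. A job gets the cheapest set that serves it, the earliest in case of ties, if it can afford it. Prices do not fall with time or when a set is enlarged, so $B$ is truthful.

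Job $(2,4,2)$ gets $\{2,3\}$ from $B$, and hence $\{3,4\}$ in the real schedule. Next, job $(3,4,1)$ gets $\{4\}$ in both. Finally, job $(3,3,1)$ pays $1$ if it is honest. If it reports deadline $4$, then $B$ gives it $\{4\}$ for free. Time $4$ is full in the real schedule, so the job is moved to time $3$ and is served for free.
\end{example}

\begin{example}[The welfare bound fails]
Let $\dmax=3h$ and $\lmax=2h$, and let $B$ give each job that fits its earliest non-full time units for free. Say that we are in state $(t,\delta)$ if, from time $t$ on, $B$'s schedule is empty and the real schedule has just one job, on $[t,t+\delta-1]$. The job $(2h+1,4h,h)$ creates state $(3h+1,h)$. In state $(t,\delta)$ with $2\le\delta\le h$, release
\[
(t,\ t+\delta-2,\ \delta-1),\qquad (t,\ t+2h+\delta-2,\ 2h),\qquad (t+\delta-1,\ t+2h-1,\ 2h-\delta+1).
\]
Mechanism $B$ finishes all three before time $t+2h$. In the real schedule the first job fills $[t,t+\delta-2]$, so the second runs on $[t+\delta-1,t+2h+\delta-2]$. Time $t+\delta-1$ is now full, and the third job is rejected. This loses more than $h$ units of length and leaves state $(t+2h,\delta-1)$. After $h-1$ rounds, one switch has cost $\Omega(\dmax\lmax\vmax)$.
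\end{example}

\subsection{Truthful switching under the strict reading}

\begin{theorem}
Under the strict reading, a different mechanism satisfies Theorem~\ref{thm:switch} with a loss of $m\dmax(\lmax+1)\vmax$ per switch. Hence there is a prompt truthful mechanism with regret $O(m\vmax\sqrt{T\dmax\lmax\log n})$.
\end{theorem}

We do not know whether the factor $\sqrt{\lmax}$ can be removed. The proof views $B$ as a price list, as in the taxation principle, and charges more when a job has to be moved earlier. The potential is of the kind used by \citet[Theorem~3.4]{ELNS20}.

\begin{proof}
Fix an epoch with start $s$ and mechanism $B$. A time unit is \emph{open} if it is not full in our schedule and, when $s>1$, is at least $s+\dmax$. Write $S(k)$ for the $k$th earliest element of a set $S$.

\emph{Prices.} At $j$'s turn, let $\pi(d,k)$ be the price that $B$ would charge for the report $(a_j,d,k,\vmax)$, or $\vmax$ if $B$ would reject it. Truthfulness of $B$ for this type gives $\pi(d,k)\le\vmax$, and also:
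\begin{itemize}
\item[$(*)$] any report of $j$, at this turn or later, that gets $k$ time units by time $d$ from $B$ pays at least $\pi(d,k)$.
\end{itemize}
In particular, $\pi(d,k)$ does not decrease if $d$ is lowered or if $j$'s turn is postponed. Define $P(S)=\max_{k\le|S|}\pi(S(k),k)$.

\emph{The mechanism.} Reject $j$ if $B$ does. Otherwise suppose $B$ gives it the set $\tau$ at price $p$. Form $S^*$ by extending the open units of $\tau$ to $l_j$ units, using the latest other open units in $[a_j,d_j]$. If this is possible and $P(S^*)\le v_j$, give $S^*$ to $j$ at price $P(S^*)$. If not, drop $j$. Note that $P(\tau)\le p\le v_j$ by $(*)$, so $j$ is accepted whenever all of $\tau$ is open.

\emph{Truthfulness.} An honest job has nonnegative utility. We claim that its utility is also at least $(v_j-P(S))l_j$ for every set $S$ of $l_j$ open units in $[a_j,d_j]$. In $B$ the job could report $(a_j,S(l_j),l_j,\vmax)$, so its honest utility in $B$ is at least $(v_j-P(S))l_j$. This proves the claim if $B$ rejects $j$. Otherwise it gives $P(\tau)\le p\le P(S)$. Now fix $k$. If the first $k$ elements of $S^*$ lie in $\tau$, then $S^*(k)\ge\tau(k)$. If not, $S^*$ contains every open unit in $[S^*(k),d_j]$, so $S^*(k)\ge S(k)$. Hence $P(S^*)\le\max\{P(\tau),P(S)\}=P(S)$, and the claim follows.

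As before, a lie that gets $j$ served is reported in the same epoch. Let $S$ consist of the first $l_j$ units it receives. They were open at $j$'s true turn, and the lie pays at least $P(S)$ because postponing does not lower $\pi$. By the claim, it gains nothing.

\emph{Welfare.} In the first epoch we copy $B$'s schedule. In a later epoch, let $b_t$ be the number of jobs that $B$ has placed at time $t$ so far. Let $c_t$ be the same number for our schedule, except that $c_t=m$ for $t<s+\dmax$. The potential $\Phi=\sum_{t\ge s}\max\{0,c_t-b_t\}$ starts at no more than $m\dmax$.

Suppose $B$ gives $\tau$ to a job. Each unit $t\in\tau$ that is not open has $c_t=m>b_t$ beforehand, and so lowers $\Phi$ by one. If we accept the job, the open units of $\tau$ leave $\Phi$ unchanged and each added unit raises it by at most one, so $\Phi$ does not increase. If we drop the job, some unit of $\tau$ is not open and nothing is added, so $\Phi$ decreases. Thus at most $m\dmax$ jobs are dropped in the epoch, each of value at most $\lmax\vmax$. Jobs that arrived before $s$ contribute at most $m\dmax\vmax$ to $B$'s welfare during the epoch. This gives the stated loss, and the regret bound follows as in Theorem~\ref{thm:main}.
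\end{proof}

\end{document}
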